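\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}
\def\al{\alpha}
\def\ka{\kappa}
\def\ep{\varepsilon}
\def\dist{\operatorname{dist}}
\def\co{\operatorname{co}}
\def\pf{\noindent{\bf Proof:} }
\def\h{\hfill$\square$\medskip}

\begin{document}
\begin{center}
{\bf SHARP STEP SIZE CONDITIONS FOR THE\\ SMALLEST INTERSECTING BALL PROBLEM}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract:} Nam, An and Salinas showed that a subgradient algorithm converges to the center of a smallest ball meeting given convex sets when its steps $\al_k$ are square summable but not summable. We study how far square summability can be weakened, for steps that tend to zero and have infinite sum. For nonincreasing steps and the $\ell_p$ norm on $\R^m$, with $1<p<\infty$ and $m\ge3$, the iterates converge on every instance if and only if $\sum\al_k^{1+\min\{p,2\}}<\infty$. When this series diverges, we construct four sets on which the iterates fail to converge from every starting point. No norm in dimension at least three allows an exponent larger than $3$. Without monotonicity, no condition $\sum\Phi(\al_k)<\infty$ with $\Phi(t)=o(t^2)$ suffices, even in Euclidean $\R^4$.

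\medskip
\noindent{\bf Key words.} Smallest intersecting ball problem, subgradient algorithm, convergence of iterates, modulus of smoothness, counterexamples.}

\section{Introduction and Problem Formulation}

Let $\Omega_1,\ldots,\Omega_n$ be closed convex sets in a normed space $X$. The \emph{smallest intersecting ball problem} is to find a ball of least radius that meets each of them. Nam, An and Salinas \cite{nas} reduced it to minimizing
\begin{equation}\label{D}
D(x)=\max\{f_i(x): i=1,\ldots,n\},\qquad f_i(x)=d(x;\Omega_i).
\end{equation}
Put $I(x)=\{i: f_i(x)=D(x)\}$. For $X=\R^m$ with an arbitrary norm, they proposed the algorithm
\begin{equation}\label{alg}
x_{k+1}=x_k-\al_kg_k,\qquad g_k\in\partial f_{i_k}(x_k),\quad i_k\in I(x_k).
\end{equation}
We call any sequence satisfying \eqref{alg} a \emph{run}, and we call $i_k$ the \emph{type} of step $k$. Our standing assumptions are the following.

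\medskip
\noindent{\em $X$ is $\R^m$ with a norm $\|\cdot\|$. The sets $\Omega_i$ are nonempty, closed and convex, one of them is bounded, and they have no common point. The steps satisfy $\al_k>0$, $\al_k\to0$ and $\sum_k\al_k=\infty$.}
\medskip

\noindent The optimal value $r$ is then positive, and the set $S$ of optimal centers is nonempty and compact. A step sequence is \emph{safe for $X$} if, for every choice of the sets, every run converges to a point of $S$. Theorem~4.1 of \cite{nas} says that square summable steps are safe. This leaves out the common choice $\al_k=1/\sqrt k$.

That theorem comes from a general one on convex functions, which goes back to Shepilov \cite{shep}; see also \cite{ais,aw}. Without square summability, the classical theory shows that the distance from $x_k$ to $S$ tends to zero \cite{shor}. It does not exclude an endless motion along $S$. For nonconvex functions, nonconvergent bounded runs were constructed in \cite{rz}, and convergence for steps of order $1/k$ was proved under a definability assumption in \cite{ls}. The last-iterate bounds of \cite{bccp,zg} concern function values, and the algorithms of \cite{zt} approximate the optimal radius. We know of no earlier work that determines the safe steps for problem \eqref{D}.

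The answer depends on the norm. Our main result, Corollary~\ref{main}, states that for $m\ge3$ and $1<p<\infty$, a nonincreasing step sequence is safe for $\ell_p^m$ if and only if
\begin{equation}\label{exact}
\sum_{k=1}^\infty\al_k^{1+\min\{p,2\}}<\infty.
\end{equation}
The Euclidean condition is therefore cube summability. This condition is also used for random reshuffling on smooth sums \cite{lmq}, which is a different method.

Necessity comes from an example with a point, two half-spaces and one further set. It defeats every starting point and every choice of indices and subgradients. The fourth set is prescribed separately on different ranges of scales, in the spirit of the counterexamples of Bolte and Pauwels \cite{bp} for other algorithms. A second example shows that the improvement \eqref{exact} is lost when the steps may oscillate.

Section~2 collects the tools. Section~3 proves a sufficient condition for every norm. Section~4 gives the main example and derives \eqref{exact}. Section~5 treats nonmonotone steps.

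\section{Tools of Convex Analysis}

In this section we fix notation and record standard facts. The symbols $\la\cdot,\cdot\ra$, $|\cdot|$ and $\dist$ refer to the Euclidean structure of $\R^m$, and $\|\cdot\|_*$ is the dual norm of $\|\cdot\|$. Set $G=\max\{|g|:\|g\|_*\le1\}$, so that each $f_i$ is $G$-Lipschitz for $|\cdot|$. We write $a_+=\max\{a,0\}$.

If a nonconstant affine function $h$ is nonpositive on $\Omega$, then
\begin{equation}\label{half}
h(x)_+\le\|\nabla h\|_*\,d(x;\Omega),
\end{equation}
with equality when $\Omega=\{h\le0\}$. For the two parts of the next proposition, see \cite[Proposition~2.1]{nas} and \cite[Chapter~VI]{hul}, respectively.

\begin{Proposition}\label{tools}
{\rm(i)} Let $\Omega$ be closed and convex, let $\omega\in\Omega$ be a nearest point to $x\notin\Omega$, and let $g\in\partial d(x;\Omega)$. Then $\|g\|_*=1$, $\la g,x-\omega\ra=d(x;\Omega)$, and $g$ is normal to $\Omega$ at $\omega$.

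{\rm(ii)} Let $H$ be the maximum of a compact family of affine functions, with $H<0$ somewhere and $H(\omega)=0$. Every normal vector to $\{H\le0\}$ at $\omega$ equals $\lambda\nabla h$, where $\lambda\ge0$ and $h$ is a finite convex combination of members of the family that vanish at $\omega$.
\end{Proposition}

The \emph{modulus of smoothness} of $X$ is
\[
\rho_X(t)=\sup\Big\{\frac{\|b+y\|+\|b-y\|}2-1:\ \|b\|=1,\ \|y\|\le t\Big\}.
\]
We need three facts from \cite[Section~1.e]{lt}. The ratio $\rho_X(t)/t$ is nondecreasing. We have $\rho_X(2t)=O(\rho_X(t))$ as $t\downarrow0$. For $\ell_p^m$ with $1<p<\infty$, we have $\rho_X(t)=O(t^{\min\{p,2\}})$.

For a given run, put $d_k=\dist(x_k;S)$. Part (i) below is the classical argument of \cite{shor}.

\begin{Lemma}\label{basic}
{\rm(i)} Suppose that $D(x)\ge r+\gamma$ whenever $\dist(x;S)\ge\epsilon$, and that $\al_k\le\min\{\epsilon/G,\gamma/G^2\}$. Then $d_{k+1}^2\le d_k^2-\gamma\al_k$ if $d_k\ge\epsilon$, and $d_{k+1}\le2\epsilon$ otherwise. Consequently, $d_k\to0$ for every run.

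{\rm(ii)} Suppose that $D(x)\ge r+c\dist(x;S)$ for all $x$, where $c>0$, and that the steps are nonincreasing. Then there is $K>0$ such that every run satisfies
\[
\sum_{k:\ d_k>K\al_k}\al_k<\infty.
\]
\end{Lemma}
\pf The subgradient inequality gives
\[
d_{k+1}^2\le d_k^2-2\al_k(D(x_k)-r)+G^2\al_k^2,\qquad d_{k+1}\le d_k+G\al_k.
\]
This proves the first assertion of (i). Since $D$ is coercive, a suitable $\gamma>0$ exists for each $\epsilon>0$. As $\sum\al_k=\infty$, it follows that $d_k\le2\epsilon$ for all large $k$.

For (ii), put $K_1=G+G^2/c$. If $d_k\ge G^2\al_k/c$, then $d_{k+1}^2\le d_k^2-c\al_kd_k$, so $d_{k+1}\le d_k-c\al_k/2$. Otherwise $d_{k+1}\le K_1\al_k$. Hence $y_k=(d_k-K_1\al_k)_+$ satisfies
\[
y_{k+1}\le y_k+K_1(\al_k-\al_{k+1}).
\]
When $d_k>(K_1+c)\al_k$, we can subtract $c\al_k/2$ from the right side. Summing over $k$ proves (ii) with $K=K_1+c$. \h

\section{The Subgradient Algorithm: Sufficient Conditions}

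This section shows that smoothness of the norm reduces the error $\al_k^2$ in the usual analysis. We measure the distance to a small convex set that shrinks to a solution at the same rate as the steps. The first result holds for general finite maxima.

\begin{Proposition}\label{fejer}
Let $f_1,\ldots,f_n$ be any $G$-Lipschitz convex functions on $\R^m$, and let $z$ minimize their maximum $D$. Suppose that for each $i\in I(z)$ there is a vector $u_i$ with
\begin{equation}\label{smooth}
f_i(z+y)\le f_i(z)+\la u_i,y\ra+\rho(|y|)\quad\mbox{for all small }y,
\end{equation}
where $\rho\ge0$ is nondecreasing and $\rho(t)=o(t)$. If the steps are nonincreasing and $\sum\al_k\rho(C\al_k)<\infty$ for every $C>0$, then $|x_k-z|$ converges for every run.
\end{Proposition}
\pf We may assume $z=0$ and $D(0)=0$. By \eqref{smooth}, $\partial f_i(0)=\{u_i\}$ for $i\in I(0)$. Thus $|u_i|\le G$ and $0\in\co\{u_i:i\in I(0)\}$.

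We split the indices as in the theory of strict complementarity. Let $I_0$ consist of those that have positive weight in some convex combination of the $u_i$ equal to $0$. Averaging gives one such combination with all weights on $I_0$ positive. Hence the vectors $u_i$, $i\in I_0$, positively span a subspace $E$. If $P$ is the orthogonal projection onto $E$, there is $c>0$ with
\begin{equation}\label{grow}
D(x)\ge\max_{i\in I_0}\la u_i,x\ra\ge c|Px|\quad\mbox{for all }x.
\end{equation}

Put $K=G+G^2/c$. By the definition of $I_0$, the convex hull of $\{u_j:j\in I(0)\setminus I_0\}$ misses $E$. By separation and scaling, there is $v\in E^\perp$ with $\la u_j,v\ra\le-GK-2G^2$ for all these $j$; take $v=0$ if there are none. Define
\[
T=v+\{s\in E:|s|\le K\},\qquad C=|v|+K+G.
\]
For all small $\al>0$ we have
\begin{equation}\label{weak}
f_j(w)\le-G^2\al\quad\mbox{whenever }w\in\al T\mbox{ and }j\notin I_0.
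\end{equation}
This follows from \eqref{smooth} if $j\in I(0)$, and from continuity otherwise.

We claim that for small $\al$, for every $x$, $i\in I(x)$ and $g\in\partial f_i(x)$,
\begin{equation}\label{key}
\dist(x-\al g;\al T)^2\le\dist(x;\al T)^2+2\al\rho(C\al).
\end{equation}
Let $w=\al v+s$ be the point of $\al T$ nearest to $x$. Then $|s|\le|Px|$ and
\begin{equation}\label{usual}
|x-\al g-w|^2\le|x-w|^2-2\al(D(x)-f_i(w))+G^2\al^2.
\end{equation}
If $i\notin I_0$, the claim follows from \eqref{weak}, \eqref{usual} and $D(x)\ge0$.

Suppose that $i\in I_0$ and $|s-\al u_i|>K\al$. Then $|s|>(K-G)\al$, so $D(x)\ge G^2\al$ by \eqref{grow}. Moreover, $|s-\al u_i|>|s|$ gives $\la u_i,s\ra\le G^2\al/2$. Therefore $f_i(w)\le G^2\al/2+\rho(C\al)$, and \eqref{usual} again proves the claim.

In the remaining case, $i\in I_0$ and $w-\al u_i\in\al T$. The vector $q=g-u_i$ is a subgradient at $x$ of the nonnegative function $F=f_i-\la u_i,\cdot\ra$. The point $w'=w+\al q/2$ satisfies $|w'|\le C\al$. Hence
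\begin{align*}
|(x-\al g)-(w-\al u_i)|^2&=|x-w|^2+2\al\la q,w'-x\ra\\
&\le|x-w|^2+2\al F(w')\le|x-w|^2+2\al\rho(C\al).
\end{align*}
This completes the proof of \eqref{key}.

Finally, define
\[
R_k=\Big(\dist(x_k;\al_kT)^2+2\sum_{j\ge k}\al_j\rho(C\al_j)\Big)^{1/2}.
\]
Replacing $\al_kT$ by $\al_{k+1}T$ changes distances by at most $C(\al_k-\al_{k+1})$. Thus \eqref{key} gives $R_{k+1}+C\al_{k+1}\le R_k+C\al_k$ for large $k$. It follows that $R_k$ converges, and $R_k-|x_k|\to0$. \h

\begin{Theorem}\label{suff}
A nonincreasing step sequence is safe for $X$ whenever
\[
\sum_{k=1}^\infty\al_k\rho_X(\al_k)<\infty.
\]
\end{Theorem}
\pf If $\rho_X(t)/t$ does not tend to zero, the steps are square summable and \cite[Theorem~4.1]{nas} applies. Assume therefore that $\rho_X(t)=o(t)$.

By Lemma~\ref{basic}(i), a run has a cluster point $z\in S$. For $i\in I(z)$, let $\omega\in\Omega_i$ be nearest to $z$, and let $u_i$ be a subgradient of the norm at $z-\omega$. Since $\|z-\omega-y\|\ge r-\la u_i,y\ra$, we have
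\[
f_i(z+y)\le\|z-\omega+y\|\le r+\la u_i,y\ra+2r\rho_X(G|y|/r).
\]
The doubling property of $\rho_X$ allows us to apply Proposition~\ref{fejer}. So $|x_k-z|$ converges, and its limit is zero. \h

The plane is exceptional, which explains the restriction $m\ge3$ in what follows.

\begin{Corollary}\label{plane}
If $m=2$, every nonincreasing step sequence is safe for every norm.
\end{Corollary}
\pf The case of a single solution follows from Lemma~\ref{basic}(i). Otherwise, let $z$ lie in the relative interior of $S$, let $e\ne0$ be parallel to $S$, and let $i\in I(z)$. Take a nearest point $\omega\in\Omega_i$ to $z$, put $b=(z-\omega)/r$, and choose $u_i\in\partial f_i(z)$.

The convex function $f_i$ attains its maximum over $S$ at $z$, so it is constant on $S$. Thus $u_i$ is orthogonal to every direction of $S$, whereas $\la u_i,b\ra=1$. It follows that $S$ is a segment and that $b,e$ form a basis. For small $y=\lambda b+\mu e$,
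\[
f_i(z+y)\le\tfrac12f_i(z+2\lambda b)+\tfrac12f_i(z+2\mu e)\le r+\lambda=r+\la u_i,y\ra.
\]
Proposition~\ref{fejer} applies with $\rho=0$. Hence $|x_k-z|$ converges for every such $z$. All cluster points lie on $S$, so two different choices of $z$ show that there is only one. \h

\section{The Subgradient Algorithm: Necessary Conditions}

We now construct problems on which no run converges. The iterates zigzag around $S$ at a distance of order $\al_k$. One target set has facets at all small scales, each slightly tilted along $S$. Reversing the tilt between long ranges of scales forces the iterates to keep moving.

Throughout this section $m\ge3$. A \emph{tangent system} consists of vectors $b,u,\xi$ and numbers $t_l,a_l\in(0,1]$, $l\ge1$, such that, with $\ka_l=t_la_l$,
\begin{gather*}
\|b\|=\|u\|_*=\la u,b\ra=1,\qquad\xi\ne0,\qquad\la\xi,b\ra=0,\\
t_{l+1}\le t_l/2,\qquad a_{l+1}\le a_l/8,\qquad\|u\pm t_l\xi\|_*\le1+\ka_l.
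\end{gather*}
Its \emph{gauge} is the nondecreasing function
\[
\varphi(\tau)=\max\{\ka_l:24a_l\le\tau\}\quad(\tau>0),\qquad\varphi(0)=0.
\]
Note that $\varphi\le1$. Let $E=\operatorname{span}\{u,\xi\}$. Since $m\ge3$, we can choose $\zeta\notin E$ with $\la\zeta,b\ra=0$ and $\|\zeta\|_*\le1/8$. Given signs $\ep_l=\pm1$, define
\[
h_l^\pm(x)=1+\la u,x\ra\pm t_l\la\xi,x\ra-\ka_l\big(1-\ep_l\la\zeta,x\ra\big).
\]
We include the index $l=\infty$, with $t_\infty=\ka_\infty=0$ and $h_\infty=1+\la u,\cdot\ra$. These functions form a compact family. Let $H$ be their maximum, and put
\begin{equation}\label{omega}
\Omega_1=\{x:H(x)\le0\}.
\end{equation}
Since $H(x-\lambda b)=H(x)-\lambda$, the function $H$ takes negative values and $f_1\le H_+$. Write $\tau=\tau(x)=|\la\xi,x\ra|$. Together with \eqref{half}, this gives
\begin{equation}\label{bounds}
f_1(x)\ge1+\la u,x\ra\ \mbox{ for all }x,\qquad f_1(x)\le(1+\la u,x\ra+\tau)_+\ \mbox{ if }\|x\|\le2.
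\end{equation}
Also $\|\nabla h_l^\pm\|_*\le1+2\ka_l$. If $\|x\|\le2$ and $f_1(x)\le2$, then \eqref{half} gives $h_l^\pm(x)\le f_1(x)+4\ka_l$, and hence
\begin{equation}\label{lower}
f_1(x)\ge1+\la u,x\ra+t_l\tau-6\ka_l\quad\mbox{for every }l.
\end{equation}

The next lemma describes the subgradients of $f_1$.

\begin{Lemma}\label{sub}
Let $\|x\|\le2$, $0<f_1(x)\le2$ and $g\in\partial f_1(x)$. Then
\[
g=\lambda(u+t\xi+\eta\zeta),
\]
where $(t,\eta,\ka)$ is a finite convex combination of triples $(\pm t_l,\ep_l\ka_l,\ka_l)$, $l\le\infty$, and the following hold.

{\rm(i)} $(1+2\ka)^{-1}\le\lambda\le1$ and $\varphi(\tau)/4\le\ka\le2\tau$.

{\rm(ii)} If $2\tau<\ka_{L+1}$, only indices $l>L$ occur. In particular, $g\to u$ as $\tau\to0$.

{\rm(iii)} If $2\tau<\ka_{L+1}$ and $\ep_l=\sigma$ for $L<l\le L'$, then $\sigma\eta\ge\ka-2\ka_{L'}$.
\end{Lemma}
\pf Let $\omega\in\Omega_1$ be nearest to $x$. Then $\|\omega\|\le4$, so $1-\ep_l\la\zeta,\cdot\ra$ lies in $[1/2,3/2]$ at both $x$ and $\omega$. By Proposition~\ref{tools}, $g=\lambda\nabla h$, where $h$ is a convex combination of functions $h_l^\pm$ vanishing at $\omega$. Its weights define $(t,\eta,\ka)$. We have $1\le\|\nabla h\|_*\le1+2\ka$, the first inequality because $\la\nabla h,b\ra=1$. This gives the bounds on $\lambda$. Furthermore,
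\[
f_1(x)=\la g,x-\omega\ra=\lambda h(x)\le h(x)\le1+\la u,x\ra+|t|\tau-\ka/2.
\]
Comparison with \eqref{bounds} yields $\ka\le2|t|\tau\le2\tau$.

If $\tau\ge24a_l$, comparison with \eqref{lower} yields $|t|\ge3t_l/4$. The indices greater than $l$ contribute at most $t_l/2$ to $|t|$. The others therefore contribute at least $t_l/4$, and each of them has $a_j\ge a_l$. Hence $\ka\ge a_lt_l/4$, which proves (i).

For (ii), suppose that the least index $l$ occurring in $h$ is finite, and put $\tau'=\tau(\omega)$. Since one of $h_l^\pm(\omega)$ equals $0\ge h_\infty(\omega)$, we have $\tau'\ge a_l/2\ge4a_{l+1}$. Thus
\[
\max_\pm h_{l+1}^\pm(\omega)-h_\infty(\omega)\ge t_{l+1}\big(\tau'-\tfrac32a_{l+1}\big)\ge\tfrac58t_{l+1}\tau'.
\]
For $l+2\le j\le\infty$, we have $h_j^\pm(\omega)-h_\infty(\omega)\le\frac12t_{l+1}\tau'$. So only $l$ and $l+1$ can occur, and $2\tau\ge\ka\ge\ka_{l+1}$. This proves (ii).

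In (iii), only indices greater than $L'$ can have the sign $-\sigma$. They contribute at most $\ka_{L'}$ to $\ka$. \h

\begin{Theorem}\label{nec}
Let $m\ge3$ and let the steps be nonincreasing. Suppose that $X$ has a tangent system whose gauge satisfies
\begin{equation}\label{div}
\sum_{k=1}^\infty\al_k\varphi(c\al_k)=\infty\quad\mbox{for every }c>0.
\end{equation}
Then there are four target sets, namely a set \eqref{omega}, two half-spaces and a point, for which no run converges.
\end{Theorem}
\pf \emph{Step 1: the signs.} Put $L_0=0$. We choose successive disjoint intervals of integers $J_j$, with first elements $k_j$, and integers $L_j>L_{j-1}$, such that
\begin{equation}\label{phase}
j\al_{k_j}\le\ka_{L_{j-1}+1},\qquad
\sum_{k\in J_j}\al_k\varphi(\al_k/j)\ge j,\qquad
\ka_{L_j}\sum_{k\in J_j}\al_k\le1.
\end{equation}
To do so, first choose $k_j$, then the last element of $J_j$ using \eqref{div}, and then $L_j$. Define $\Omega_1$ with $\ep_l=(-1)^j$ for $L_{j-1}<l\le L_j$.

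\smallskip
\emph{Step 2: the other sets.} Put $u_1=u$. The values of $\la\xi,\cdot\ra$ on the dual unit circle of $E$ fill a nondegenerate interval. We can therefore choose $u_2,u_3$ on this circle so that, for integers $n_i$,
\begin{equation}\label{irr}
\la\xi,n_1u_1+n_2u_2+n_3u_3\ra\ne0\quad\mbox{unless }n_2=n_3=0.
\end{equation}
No two of the $u_i$ are parallel, since parallel unit vectors agree up to sign. After changing the signs of $u_2,u_3$ if necessary, the triangle $\co\{u_1,u_2,u_3\}$ contains $0$ in its interior relative to $E$. Define
\[
\Omega_i=\{x:1+\la u_i,x\ra\le0\}\quad(i=2,3),\qquad\Omega_4=\{0\}.
\]
Let $P$ be the orthogonal projection onto $E$. By \eqref{bounds}, $D(x)\ge1+c_0|Px|$ for some $c_0>0$, and
\[
r=1,\qquad S=\{x\in E^\perp:\|x\|\le1\}.
\]
In particular, the standing assumptions hold. Since $D(x)\ge\|x\|$, both $|Px|$ and $(\|x-Px\|-1)_+$ are at most a constant times $D(x)-1$. The same is then true of $\dist(x;S)$, so Lemma~\ref{basic}(ii) applies.

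Suppose that some run converges to $\bar x$, which must belong to $S$. Call $k$ \emph{regular} if $d_k\le K\al_k$, with $K$ from Lemma~\ref{basic}(ii). The irregular steps have finite sum. Put $\tau_k=\tau(x_k)$. Then $\tau_k\to0$, and Lemma~\ref{sub} applies to all late steps of type 1.

\smallskip
\emph{Step 3: convergence bounds the drift.} Choose $e\in E^\perp$ with $\|e-\bar x\|\le1/4$ and $\la\zeta,e\ra\ne0$. Note that $|\la\zeta,e\ra|\le1$. From now on, $j$ is large and $(-1)^j$ is the sign of $\la\zeta,e\ra$.

Let $k\in J_j$ be regular. If its type is 2 or 3, then $\la g_k,e\ra=0$. If its type is 4, then $\|x_k\|\ge1$, so
\[
\la g_k,e\ra\ge\|x_k\|-\|x_k-e\|\ge1/2.
\]
If its type is 1, then $2\tau_k\le2K|\xi|\al_{k_j}<\ka_{L_{j-1}+1}$ by \eqref{phase}. Lemma~\ref{sub} gives
\[
\la g_k,e\ra\ge\tfrac1{12}|\la\zeta,e\ra|\,\varphi(\tau_k)-2\ka_{L_j}.
\]
The sums $\sum_{k\in J_j}\al_k\la g_k,e\ra$ telescope and are bounded. Using the last condition in \eqref{phase} and the finite sum of the irregular steps, we obtain
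\begin{equation}\label{drift}
\sum_{k\in J_j,\ i_k=4}\al_k+\sum_{k\in J_j,\ i_k=1}\al_k\varphi(\tau_k)=O(1).
\end{equation}
Here and below, $O(1)$ is bounded independently of $j$.

\smallskip
\emph{Step 4: the zigzag cannot avoid the tilted facets.} Let $c_1>0$ be the Euclidean distance from $0$ to the boundary of the triangle in Step 2. Fix an integer $M>(2K+1)/c_1$. By \eqref{irr},
\[
\mu=\min\Big\{\Big|\Big\la\xi,\sum_{i=1}^3n_iu_i\Big\ra\Big|:\ n_i\in\{0,\ldots,3M\},\ n_2\ge1\Big\}>0.
\]
Put $\theta=\min\{1,\mu/(2|\xi|)\}$ and $\delta=\min\{1/2,\ \mu/4,\ \theta/(6MG)\}$. Call $k\in J_j$ \emph{good} if the window $W_k=\{k,\ldots,k+3M\}$ lies in $J_j$, all its indices are regular and of type at most 3, and $\al_{k+3M}\ge(1-\delta)\al_k$.

Let $k$ be good and let $k'<k''$ lie in $W_k$. Let $n_i$ count the steps of type $i$ among $k',\ldots,k''-1$. By Lemma~\ref{sub}(ii), subgradients of type 1 tend to $u_1$. Hence, for large $j$,
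\begin{equation}\label{count}
\Big|P(x_{k'}-x_{k''})-\al_k\sum_{i=1}^3n_iu_i\Big|\le\theta\al_k.
\end{equation}
Regularity gives $|P(x_{k'}-x_{k''})|\le2K\al_k$, and so $|\sum n_iu_i|\le2K+1$. If $k''-k'=M$ and some $n_i$ were zero, this norm would be at least $c_1M$, which is impossible.

Thus each of the three consecutive blocks of $M$ steps starting at $k$ contains all three types. Choose $k'$ of type 1 in the first block and $k''$ of type 1 in the third. Then $n_2\ge1$, and \eqref{count} gives $\tau_{k'}+\tau_{k''}\ge\mu\al_k/2$. So $W_k$ contains an index $k^*$ of type 1 with $\tau_{k^*}\ge\delta\al_k$ and $\al_{k^*}\ge\al_k/2$. Each index lies in at most $3M+1$ windows, and \eqref{drift} therefore implies
\begin{equation}\label{good}
\sum_{k\in J_j\ {\rm good}}\al_k\varphi(\delta\al_k)=O(1).
\end{equation}

\smallskip
\emph{Step 5: the remaining indices.} The last $3M$ steps of $J_j$ have sum at most $3M\al_1$. The steps with $\al_{k+3M}<(1-\delta)\al_k$ have sum at most
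\[
\delta^{-1}\sum_{k=1}^\infty(\al_k-\al_{k+3M})\le3M\al_1/\delta.
\]
For any other $k\in J_j$ that is not good, $W_k$ contains an index $k^*\in J_j$ that is irregular or of type 4, and $\al_k\le2\al_{k^*}$. These steps have sum $O(1)$ by \eqref{drift} and Lemma~\ref{basic}(ii).

Since $\varphi\le1$, we conclude from \eqref{good} that $\sum_{k\in J_j}\al_k\varphi(\delta\al_k)=O(1)$. By \eqref{phase}, this sum is at least $j$ when $j\ge1/\delta$, a contradiction. \h

It remains to find tangent systems. The first one below exists in every normed space of dimension at least three.

\begin{Corollary}\label{every}
Let $m\ge3$ and let the steps be nonincreasing. In each of the following cases, there are four target sets for which no run converges:

{\rm(i)} the norm is arbitrary and $\sum\al_k^3=\infty$;

{\rm(ii)} $X=\ell_p^m$ with $1<p<2$, and $\sum\al_k^{1+p}=\infty$;

{\rm(iii)} the norm is not differentiable at some nonzero point, and $\sup_kk\al_k^2=\infty$.
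\end{Corollary}
\pf (i) Let $u$ have least Euclidean length on the dual unit sphere. Then $\|v\|_*\le|v|/|u|$ for all $v$. Choose $b$ with $\|b\|=\la u,b\ra=1$. The function $\la\cdot,b\ra$ attains its maximum over $\{|v|\le|u|\}$ at $u$, so $b$ is parallel to $u$. For $\xi\perp u$ with $|\xi|=|u|$, we get
\[
\|u\pm t\xi\|_*\le\sqrt{1+t^2}\le1+t^2.
\]
Thus $t_l=a_l=8^{-l}$ completes a tangent system. Its gauge is at least a positive multiple of $\tau^2$ on $[0,1]$, and \eqref{div} follows.

(ii) Let $p'=p/(p-1)>2$, and let $e_1,e_2$ be the first two coordinate vectors. Take $b=u=e_1$, $\xi=e_2$, $t_l=8^{-l}$ and $a_l=t_l^{p'-1}$. Then $\ka_l=t_l^{p'}=a_l^p$ and $\|u\pm t_l\xi\|_*=(1+\ka_l)^{1/p'}\le1+\ka_l$. The gauge is at least a positive multiple of $\tau^p$ on $[0,1]$.

(iii) Some unit vector $b$ has two distinct norming functionals $u\pm\xi$. Then $\la\xi,b\ra=0$ and $\|u+t\xi\|_*=1$ for $|t|\le1$. Put $t_l=2^{-l}$. Choose indices $N_l$ with $N_l\al_{N_l}^2\ge l^22^l$, growing so fast that $a_l=\al_{N_l}/l$ satisfies $a_1\le1$ and $a_{l+1}\le a_l/8$. For $l\ge24/c$, the first $N_l$ terms of \eqref{div} have sum at least $N_l\al_{N_l}\ka_l\ge l$. \h

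Combining Theorem~\ref{suff} with parts (i) and (ii) gives the exact conditions.

\begin{Corollary}\label{main}
Let $m\ge3$ and let the steps be nonincreasing.

{\rm(i)} For $1<p<\infty$, they are safe for $\ell_p^m$ if and only if $\sum\al_k^{1+\min\{p,2\}}<\infty$.

{\rm(ii)} For any norm with $\rho_X(t)=O(t^2)$, they are safe if and only if $\sum\al_k^3<\infty$.
\end{Corollary}

\begin{Example}{\rm
Let $m\ge3$ and $\al_k=k^{-\gamma}$ with $0<\gamma\le1$. For $1<p<\infty$, these steps are safe for $\ell_p^m$ exactly when $\gamma>1/(1+\min\{p,2\})$. In particular, $1/\sqrt k$ is safe for all these norms, whereas $k^{-1/3}$ is safe for no norm on $\R^m$. For the sum and max norms used in the computations of \cite{nas}, the steps are safe when $\gamma>1/2$ and unsafe when $\gamma<1/2$. Our results do not decide the case $\gamma=1/2$ for these two norms.}
\end{Example}

\section{Nonmonotone Step Sizes}

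Theorem~4.1 of \cite{nas} does not require monotone steps. We show in this section that, in that generality, the square cannot be replaced by any function of smaller order, even for the Euclidean norm.

\begin{Theorem}\label{nonmono}
Let $\Phi\ge0$ satisfy $\Phi(t)=o(t^2)$ as $t\downarrow0$. There are steps satisfying the standing assumptions and $\sum\Phi(\al_k)<\infty$, and seven target sets in Euclidean $\R^4$, for which no run starting at the origin converges.
\end{Theorem}
\pf \emph{The sets.} Let $e_1,\ldots,e_4$ be the standard basis, and write $x=(s,w,y)\in\R^2\times\R\times\R$. Let $u_1,u_2,u_3$ be unit vectors in the $s$-plane with sum zero, and put $v_i=-(4u_i+3e_3)/5$. Define $\Omega_1$ by \eqref{omega}, with
\[
b=u=u_1,\qquad\xi=e_3,\qquad\zeta=e_4/8,\qquad t_l=a_l=8^{-l},
\]
and with signs to be chosen below. Put $\Omega_4=\{0\}$ and
\[
\Omega_i=\{1+\la u_i,\cdot\ra\le0\}\quad(i=2,3),\qquad
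\Omega_{4+i}=\{1+\la v_i,\cdot\ra\le0\}\quad(i=1,2,3).
\]
By \eqref{bounds}, $D\ge1+|s|/2$, and $D=1$ on the segment $[-e_4,e_4]$. If $D(x)\le1+\gamma\le2$, then $|x|\le1+\gamma$ and $|s|\le2\gamma$, while \eqref{lower} gives $|w|\le6a_l+3\gamma/t_l$ for every $l$. Hence $r=1$ and $S=[-e_4,e_4]$. These estimates also show that the number $\gamma=\gamma(\epsilon)\in(0,1]$ in Lemma~\ref{basic}(i) can be chosen independently of the signs.

\smallskip
\emph{The steps.} Choose a nonincreasing sequence $\beta_\nu\to0$ in $(0,1/10]$ with $\sum\beta_\nu^2=\infty$ and $\sum\Phi(\beta_\nu)<\infty$. For instance, take numbers $\beta$ decreasing to zero, the $j$th of which satisfies $\Phi(\beta)\le2^{-j}\beta^2$, and repeat each $\lceil\beta^{-2}\rceil$ times. Put
\[
\epsilon_\nu=\beta_{\nu+1}/200,\qquad\gamma_\nu=\gamma(\epsilon_\nu),\qquad\delta_\nu=\min\{\epsilon_\nu,2^{-\nu}\gamma_\nu\}.
\]
Round $\nu$ consists of two \emph{long} steps $\beta_\nu$, followed by $M_\nu=\lceil1/(\gamma_\nu\delta_\nu)\rceil$ steps $\delta_\nu$. Since $M_\nu\delta_\nu^2\le2^{1-\nu}$, we have $\sum\Phi(\al_k)<\infty$.

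Consider a run from the origin. By Lemma~\ref{basic}(i) and induction, round $\nu$ starts with $d_k\le\beta_\nu/100$, satisfies $d_k\le3\beta_\nu$ throughout, and ends with $d_k\le\beta_{\nu+1}/100$. In particular, Lemma~\ref{sub} applies to every step of type 1.

\smallskip
\emph{The signs.} Put $L_0=0$ and choose successive disjoint groups of consecutive rounds as follows. Group $j$ starts so late that $6\beta_\nu<\ka_{L_{j-1}+1}$, and it is so long that $\sum\beta_\nu^2\ge j$ over its rounds. Let $J_j$ be the set of its step indices. Choose $L_j>L_{j-1}$ with $\ka_{L_j}\sum_{k\in J_j}\al_k\le1$, and put $\ep_l=(-1)^j$ for $L_{j-1}<l\le L_j$.

\smallskip
\emph{The drift.} Suppose that the run converges to $\bar ye_4$. Choose $\sigma=\pm1$ with $\sigma\bar y\ge0$, and put $e=\sigma e_4$. Steps of type 4 have $|x_k|\ge1$ and $g_k=x_k/|x_k|$. If there are infinitely many, the limit of the run is $e$. In any case, all late steps of type 4 satisfy $\la g_k,e\ra\ge1/2$.

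Take $j$ large with $(-1)^j=\sigma$. For $k\in J_j$, put $\pi_k=\al_k(\la g_k,e\ra+\ka_{L_j})$. Telescoping shows that $\sum_{k\in J_j}\pi_k=O(1)$. We claim that, for an absolute constant $c>0$,
\begin{equation}\label{pi}
\pi_k\ge2c\,|w_k|(w_k-w_{k+1})_+\ge c\big((w_k)_+^2-(w_{k+1})_+^2\big).
\end{equation}
The second inequality follows from convexity of $w\mapsto w_+^2$. For the first, steps of types 2, 3, 5, 6 and 7 have $\la g_k,e\ra=0$ and do not decrease $w$. Steps of type 4 have $\pi_k\ge\al_k/2$, $|w_k|\le1$ and $|w_k-w_{k+1}|\le\al_k$. For type 1, Lemma~\ref{sub} gives
\[
\pi_k\ge\al_k\lambda\ka/8,\qquad|w_k-w_{k+1}|=\al_k\lambda|t|.
\]
Here $\ka\ge t^2$ by Jensen's inequality, because $\ka_l=t_l^2$. Also $\ka\ge\varphi(|w_k|)/4$, which is at least a positive multiple of $w_k^2$. So $\ka$ is at least a positive multiple of $|t||w_k|$, proving \eqref{pi}. In particular, $\pi_k\ge0$.

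Now consider a round in group $j$, with long steps $\beta$. Suppose that its first step has type $i\le3$. For large $j$, Lemma~\ref{sub}(ii) shows that the next iterate has $(s,w)$ within $\beta/50$ of $(-\beta u_i,0)$. At that point, \eqref{bounds} gives
\[
\max\{f_1,f_2,f_3\}\le1+\frac\beta2+\frac\beta{25}<1+\frac{4\beta}5-\frac\beta{50}\le f_{4+i}.
\]
So in every such round, some long step has type at least 4 and starts with $|w|\le\beta/50$.

If this step has type 4, then $\pi_k\ge\beta/2$. Otherwise it leads to $w\ge\beta/2$. The round ends with $|w|\le\beta/100$, so summing \eqref{pi} over the rest of the round gives at least $c\beta^2/5$. In either case, the round contributes at least a fixed positive multiple of $\beta^2$. Therefore $\sum_{k\in J_j}\pi_k$ is at least a positive multiple of $j$, a contradiction. \h

\begin{Remark}{\rm
In Theorems~\ref{nec} and~\ref{nonmono}, the radii $D(x_k)$ converge to $r$ by Lemma~\ref{basic}(i). It is the centers that fail to converge. In Theorem~\ref{nec} this happens although the problem satisfies the global error bound $D(x)-r\ge c\dist(x;S)$. Such an error bound therefore cannot replace condition \eqref{exact}.}
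\end{Remark}

\begin{thebibliography}{99}
\small
\bibitem{ais} Ya.~I. Alber, A.~N. Iusem and M.~V. Solodov, On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, Math. Program. 81 (1998), 23--35.

\bibitem{aw} K.~M. Anstreicher and L.~A. Wolsey, Two ``well-known'' properties of subgradient optimization, Math. Program. 120 (2009), 213--220.

\bibitem{bccp} G. Beretta, T. Cesari, R. Colomboni and A. Paudice, A minimax analysis of the last iterate of the subgradient method in finite dimension, arXiv:2607.15980.

\bibitem{bp} J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Math. Program. 195 (2022), 553--603.

\bibitem{hul} J.-B. Hiriart-Urruty and C. Lemar\'echal, Convex Analysis and Minimization Algorithms I, Springer, Berlin, 1993.

\bibitem{ls} L. Lai and M. Song, On the diameter of subgradient sequences in o-minimal structures, arXiv:2511.06868.

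\bibitem{lmq} X. Li, A. Milzarek and J. Qiu, Convergence of random reshuffling under the Kurdyka--\L ojasiewicz inequality, SIAM J. Optim. 33 (2023).

\bibitem{lt} J. Lindenstrauss and L. Tzafriri, Classical Banach Spaces II, Springer, Berlin, 1979.

\bibitem{nas} N.~M. Nam, N.~T. An and J. Salinas, Applications of convex analysis to the smallest intersecting ball problem, J. Convex Anal. 19 (2012); arXiv:1105.2132.

\bibitem{rz} R. R\'ios-Zertuche, Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions, Math. Oper. Res. 47 (2022).

\bibitem{shep} M.~A. Shepilov, Method of the generalized gradient for finding the absolute minimum of a convex function, Cybernetics 12 (1976).

\bibitem{shor} N.~Z. Shor, Minimization Methods for Non-Differentiable Functions, Springer, Berlin, 1985.

\bibitem{zg} M. Zamani and F. Glineur, Exact convergence rate of the last iterate in subgradient methods, arXiv:2307.11134.

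\bibitem{zt} J. Zheng and T.-S. Tan, Approximation algorithms for smallest intersecting balls, arXiv:2406.11369.
\end{thebibliography}
\end{document}
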